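# A Hazard-Ratio Threshold for Exponential Bounds in Misspecified Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an exponential bound for the survival function estimator of a possibly misspecified Cox model needs a positive probability of surviving to the end of the study. We assume bounded nondegenerate covariates, continuous failure times, a failure probability bounded below, and conditionally independent censoring. Let the limiting fitted hazard ratios be at most ρ > 1, and let follow-up be complete with conditional probability at least γ. The worst-case uniform distance from the estimator to its limit has order $n^{-1/2}$ if ρ < 2γ, order $(n^{-1}\log\log n)^{1/2}$ if ρ = 2γ, and order $n^{-\gamma/\rho}$ if ρ > 2γ. The bounds are non-asymptotic, and for covariates in a cube no estimator improves on them. In particular, without censoring the root-n bound breaks down at hazard ratio two.

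**Keywords:** Cox model; model misspecification; exponential bound; minimax lower bound

## 1. Introduction

A fitted Cox model assigns a survival curve $\hat G(\cdot|z)$ to each covariate value z. All these curves share one baseline hazard, so at late times the curve of one group may be determined by the survivors of another.

When the proportional hazards assumption fails, the estimated coefficient still converges to a vector β\* (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989; Hjort, 1992; Sasieni, 1993). Goldberg and Kosorok (2012) showed that $\hat G$ then has a limit $G_P$. They also gave the bound, for each ε > 0 and all large n,

$$P\big(\sqrt n\,\|\hat G-G_P\|_\infty>\varepsilon\big)\le 2\exp\{-D_1\varepsilon^2+D_2\varepsilon\}.\tag{1}$$

The supremum is over covariate values and times up to a horizon τ. They assume that every subject is still at risk at τ with conditional probability at least $K_2>0$, and their constants deteriorate as $K_2\to0$.

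This assumption limits both censoring and mortality. Without covariates, only the limit on censoring is needed. The Dvoretzky–Kiefer–Wolfowitz inequality holds on the whole line, and the Kaplan–Meier inequality of Bitouzé et al. (1999) is weighted by the censoring distribution alone. One might therefore expect that $K_2$ can be removed from (1) once censoring is controlled.

We show that this is true only below a threshold. Let ρ bound the hazard ratios of the limiting fit, and let γ be a lower bound on the conditional probability of complete follow-up. Under Assumptions (A1)–(A4) below, with no lower bound on survival, we prove for ρ ≠ 2γ that

$$P\big(\|\hat G-G_P\|_\infty>x\big)\le 2\exp\big\{-c\,n\,x^{\max(2,\,\rho/\gamma)}\big\},\qquad n\ge1,\quad 0<x\le1.\tag{2}$$

At ρ = 2γ an iterated logarithm appears. For ρ > 1 and covariates in a cube, we prove lower bounds for all estimators of $G_P$ that match our upper bounds simultaneously in n, in the confidence level and in $K_2$. When there is no censoring before τ, it follows that the best $D_1$ in (1) has order $K_2^{\max(0,\,1-2/\rho)}$.

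The slow rates are caused by misspecification. In our examples half of the population has the lowest fitted risk, and we show that a correctly specified model with this property obeys a root-n bound for every ρ. Slow rates also occur at fixed, familiar distributions, such as an uncensored proportional odds model with unequal arms.

Later work on Cox estimators includes linear representations (Lopuhaä and Nane, 2013), moment bounds (Durot and Musta, 2019), and minimax rates under privacy constraints (Hung and Yu, 2025). These works assume proportional hazards. The Kaplan–Meier estimator on the whole line was studied by Gill (1983) and by Chen and Lo (1997). There, rates slower than root-n come from heavy censoring, whereas ours occur with no censoring at all. The critical exponent 1/2 and its iterated logarithm are familiar from the standardized empirical process (Eicker, 1979; Jaeschke, 1979), and our upper bound uses the dyadic decomposition customary for weighted empirical processes. To our knowledge, the threshold for Cox regression and the lower bounds are new.

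Section 2 gives the notation and three standard inequalities. Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

We observe n independent copies of (Z, U, δ), where $Z\in\mathcal Z\subset\mathbb R^d$, $U=T\wedge C$ and $\delta=1\{T\le C\}$. Here T is a finite failure time and C is a censoring time. Fix $\tau\in(0,\infty]$, reading [0, τ] as [0, ∞) when τ = ∞. Write $\mathbb P_n$ for the empirical measure, $N(t)=\delta1\{U\le t\}$, $Y(t)=1\{U\ge t\}$ and $S(t)=P(T>t)$. Define

$$F(t)=PN(t),\qquad H_0(\beta,t)=PY(t)e^{\beta'Z},\qquad H_1(\beta,t)=PY(t)Ze^{\beta'Z},$$

$$\Psi(\beta)=P\int_0^\tau\Big(Z-\frac{H_1(\beta,t)}{H_0(\beta,t)}\Big)dN(t).$$

Replacing P by $\mathbb P_n$ gives $\hat F,\hat H_0,\hat H_1$ and $\hat\Psi$. Let β\* be the zero of Ψ. Let $\hat\beta$ be the zero of $\hat\Psi$ if there is exactly one, and 0 otherwise. Put

$$\Lambda^*(t)=\int_0^t\frac{dF(s)}{H_0(\beta^*,s)},\qquad \hat\Lambda(t)=\int_0^t\frac{d\hat F(s)}{\hat H_0(\hat\beta,s)}.$$

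For continuous T, the limit and the estimator of Goldberg and Kosorok (2012) are

$$G_P(t|z)=\exp\{-e^{\beta^{*\prime}z}\Lambda^*(t)\},\qquad \hat G(t|z)=\prod_{s\le t}\big(1-e^{\hat\beta'z}\Delta\hat\Lambda(s)\big).$$

The norm $\|\cdot\|_\infty$ is the supremum over $[0,\tau]\times\mathcal Z$.

We use the following maximal inequality. Let f be a function of (Z, T, C) with $|f|\le b$ and $Pf^2\le\sigma^2$. Let $A_t$ be the family $\{U\le t\}$ or the family $\{U\ge t\}$. For v ≥ 1, with probability at least $1-e^{-v}$,

$$\sup_t|(\mathbb P_n-P)f1_{A_t}|\le c_0\big(\sigma\sqrt{v/n}+bv/n\big),\tag{3}$$

where $c_0$ is absolute. Indeed, the class is VC-subgraph with envelope |f|, so the expected supremum is at most a constant times $\sigma/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Talagrand's inequality (Bousquet, 2002) then gives (3).

We also use two testing bounds (Tsybakov, 2009, Chapter 2). Suppose that $n\,\mathrm{KL}(P_j,P_0)\le A$ for j = 1, …, ν, where KL is the Kullback–Leibler divergence.

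* **Bretagnolle–Huber.** Any test between $P_0^n$ and $P_1^n$ has maximal error probability at least $e^{-A}/4$.
* **Fano.** For ν ≥ 2, any test among $P_1^n,\dots,P_\nu^n$ has maximal error probability at least $1-(A+\log2)/\log\nu$.

## 3. Main Results

We work under the following assumptions.

**(A1)** $\mathcal Z$ is compact with diameter at most M, and $\alpha'\mathrm{Var}(Z)\alpha\ge K_1>0$ for all unit vectors α.

**(A2)** β\* exists, and $\exp\{\beta^{*\prime}(z_1-z_2)\}\le\rho$ for all $z_1,z_2\in\mathcal Z$.

**(A3)** T has a continuous distribution, and $P(T\le\tau)\ge p>0$.

**(A4)** T and C are independent given Z, and $P(C\ge\tau|Z)\ge\gamma>0$ almost surely.

**(A5)** $P(U\ge\tau|Z)\ge K_2\ge0$ almost surely.

Assumptions (A1), (A2) and (A5) correspond to (C1) and (C4)–(C6) of Goldberg and Kosorok (2012), except that we allow $K_2=0$, in which case (A5) is vacuous. Their condition $\|\beta^*\|<R$ gives (A2) with $\rho=e^{RM}$. They do not list (A3), although their proof uses a lower bound on the probability of an observed failure. Under (A1), (A3) and (A4), the derivative of Ψ is negative definite, as in Step 2 below, so β\* is unique.

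For θ > 0 and 3 ≤ u ≤ n, put $\kappa=\max(K_2,u/n)$ and

$$r_\theta=r_\theta(n,u,K_2)=\begin{cases}\sqrt{u/n},&\theta>1/2,\\[2pt] \sqrt{\{u+\log\log(e/\kappa)\}/n},&\theta=1/2,\\[2pt] \kappa^{\theta-1/2}\sqrt{u/n},&\theta<1/2.\end{cases}$$

The error of $\hat G$ is governed by how fast the fitted curves decay relative to the marginal survival function.

### Lemma 3.1

*Assume (A1)–(A5). Suppose that $G_P(t|z)\le B\,S(t)^\theta$ on $[0,\tau]\times\mathcal Z$ for some B, θ > 0. There are c, D > 0, depending only on $d,M,K_1,p,\rho,\gamma$ and θ, such that*

$$P\big(\|\hat G-G_P\|_\infty>DB\,r_\theta\big)\le e^{-u},\qquad 3\le u\le cn.$$

The main result shows that θ = γ/ρ is always admissible and that the resulting bound is optimal. Let $\mathcal P(\rho,\gamma,K_2)$ be the class of distributions satisfying (A1)–(A5), with the other parameters fixed.

### Theorem 3.2

*Let ρ > 1, 0 < γ ≤ 1 and θ = γ/ρ.*

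*(i) There are c, D > 0, depending only on $d,M,K_1,p,\rho$ and γ, such that for every $K_2\ge0$ and $P\in\mathcal P(\rho,\gamma,K_2)$,*

$$P\big(\|\hat G-G_P\|_\infty>D\,r_\theta\big)\le e^{-u},\qquad 3\le u\le cn.$$

*If θ ≠ 1/2, then (2) holds as well.*

*(ii) Let $\mathcal Z=[0,1]^d$, $K_1\le1/5$, p ≤ 1/4 and τ < ∞. There is c′ > 0, depending only on ρ and γ, with the following property. For $0\le K_2\le c'$, $3\le u\le c'n$ and every estimator $\tilde G$, some $P\in\mathcal P(\rho,\gamma,K_2)$ satisfies*

$$P\Big(\sup_{t\le\tau}|\tilde G(t|0)-G_P(t|0)|>c'\,r_\theta\Big)\ge e^{-u}.\tag{4}$$

*(iii) In the setting of (ii), if γ = 1 and $\tilde G=\hat G$, then P can be chosen to depend on $(n,u,K_2)$ only through κ.*

For d = 1, the distributions in (ii) have P(Z = 0) = 1/2, so the lower bound does not rely on a rare covariate value. When also γ = 1, they describe a trial with two equal arms, one of which has high early mortality and a group of long-term survivors.

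Part (iii) lets us treat (1) in its original asymptotic sense. Call a pair $(D_1,D_2)$ with $D_1>0$ *valid* for a class if (1) holds for every P in the class, every ε > 0, and all n beyond a threshold that may depend on P and ε.

### Corollary 3.3

*Take γ = 1 in the setting of Theorem 3.2(ii). For $0<K_2\le c'$, the supremum of $D_1$ over pairs valid for $\mathcal P(\rho,1,K_2)$ lies between two positive multiples of*

$$K_2^{\max(0,\;1-2/\rho)},$$

*with multipliers independent of $K_2$. A single pair is valid for all $K_2>0$ if and only if ρ < 2.*

The next result separates the effects of covariate-dependent censoring and of misspecification.

### Corollary 3.4

*Assume (A1)–(A5).*

*(a) If C is independent of (Z, T), then Lemma 3.1 applies with B = 1 and θ = 1/ρ, whatever the value of γ.*

*(b) Suppose that the proportional hazards model holds and that*

$$P\Big(e^{\beta^{*\prime}Z}\le\tfrac32\min_{z\in\mathcal Z}e^{\beta^{*\prime}z}\Big)\ge\pi>0.$$

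*Then Lemma 3.1 applies with $B=\pi^{-2/3}$ and θ = 2/3. The rate is thus $\sqrt{u/n}$ for all ρ and γ.*

The exponent in (a) is sharp, because the distributions used in (4) for γ = 1 have C = τ.

Finally, the threshold is also present at a single distribution that does not change with n.

### Proposition 3.5

*Let C = τ = ∞ and assume (A1)–(A3). Suppose that*

$$\frac{E\big(e^{\beta^{*\prime}Z}\,\big|\,T\ge t\big)}{\min_{z\in\mathcal Z}e^{\beta^{*\prime}z}}\to\rho_\infty\qquad\text{as }S(t)\downarrow0.$$

*If $\rho_\infty<2$, then $\|\hat G-G_P\|_\infty=O_P(n^{-1/2})$. If $\rho_\infty\ge2$, then $\|\hat G-G_P\|_\infty=n^{-1/\rho_\infty+o_P(1)}$, and this remains true when the supremum is restricted to times up to the largest observation.*

### Example 3.6

Let $\mathcal Z=\{0,1\}$, P(Z = 1) = π and $P(T>t|Z=z)=(1+\omega^zt)^{-1}$ with ω > 1. This is a proportional odds model, and its hazards do not cross. For π close to 1, Proposition 3.5 applies, and

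$$\rho_\infty\to\frac{\omega\log\omega}{\omega-1}\qquad\text{as }\pi\to1.$$

The limit exceeds 2 for ω ≥ 5 and is unbounded in ω. Thus this uncensored family contains distributions with arbitrarily slow polynomial rates.

## 4. Proofs

Translating $\mathcal Z$ changes neither the fitted nor the limiting curves. Except in the explicit constructions, we may therefore assume that $0\in\mathcal Z$ minimizes $\beta^{*\prime}z$. Then $\|z\|\le M$ and $1\le e^{\beta^{*\prime}z}\le\rho$ on $\mathcal Z$. We omit the argument β when it equals β\*. By (A4), on [0, τ],

$$\gamma(-dS)\le dF\le-dS,\qquad \gamma S\le H_0\le\rho S.$$

Since S is continuous and S(0) = 1, it follows that

$$\frac\gamma\rho\log\frac1{S(t)}\le\Lambda^*(t)\le\frac1\gamma\log\frac1{S(t)}.\tag{5}$$

### Proof of Lemma 3.1

Write ≲ for an inequality up to a factor depending only on the parameters listed in the lemma. Let L ≥ 1 be a large constant depending on the same parameters, and take $c=L^{-2}$. The factors implied by ≲ will not depend on L.

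**Step 1: a good event.** Put $\kappa'=\max(K_2,Lu/n)$, and define the integer J ≥ 0 by $2^{-J-1}<\kappa'\le2^{-J}$. Partition [0, τ] into the possibly empty intervals

$$I_j=\{t:2^{-j-1}<S(t)\le2^{-j}\},\quad 0\le j\le J,\qquad I_\infty=\{t:S(t)\le2^{-J-1}\}.$$

By (A5), $S\ge K_2$ on [0, τ]. Hence

$$I_\infty\ne\emptyset\quad\Longrightarrow\quad\kappa'=Lu/n\ \text{ and }\ 2^{-J}<2Lu/n.\tag{6}$$

For 0 ≤ j ≤ J, set

$$v_j=u+2\log\{1+\min(j,J-j)\},\qquad \eta_j=(2^jv_j/n)^{1/2}.$$

Then $\sum_je^{-v_j}\le4e^{-u}$ and $v_i\le v_j(1+|i-j|)$. The second inequality gives

$$\sum_{i\le j}\eta_i\lesssim\eta_j\lesssim\eta_J\le L^{-1/2}.\tag{7}$$

Also choose $t_*<\tau$ with $1-S(t_*)=q$, where $q=\frac12\min(p,K_1/M^2)$.

We claim that, with probability at least $1-e^{-u}$, the following hold for all j ≤ J:

$$\sup_{t\in I_j}\big(|\hat H_0-H_0|+\|\hat H_1-H_1\|\big)(t)\lesssim2^{-j}\eta_j,\qquad \mathbb P_n1\{S(T)\le2^{-j}\}\lesssim2^{-j},\tag{8}$$

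$$\sup_t\Big|\int_{I_j\cap[0,t]}\frac{d(\hat F-F)}{H_0}\Big|\lesssim\eta_j,\tag{9}$$

together with

$$\|(\mathbb P_n-P)f\|\lesssim\sqrt{u/n}\tag{10}$$

for f equal to $\int_0^\tau(Z-H_1/H_0)\,dN$, $N(t_*)$, $Y(t_*)$, $Y(t_*)Z$ and $Y(t_*)ZZ'$.

To prove the claim, note that S(T) is uniform, and that Y(t) = 1 with $t\in I_j$ implies $S(T)\le2^{-j}$. For (8), apply (3) to $1\{S(T)\le2^{-j}\}$ multiplied by 1, by $e^{\beta^{*\prime}Z}$, and by each coordinate of $Ze^{\beta^{*\prime}Z}$. Here $b\lesssim1$ and $\sigma^2\lesssim2^{-j}$. For (9), use $f=\delta1\{U\in I_j\}/H_0(U)$, for which $b\lesssim2^j$ and $\sigma^2\lesssim2^j$. The functions in (10) are bounded. Take $v=v_j+c_d$ for (8) and (9), and $v=u+c_d$ for (10). A union bound proves the claim if $c_d$ is large enough in terms of d.

We work on this event, and discard the null event of tied failures. For large L, (7) and (8) give, on $I_j$,

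$$\hat H_0\ge H_0/2\ge\gamma2^{-j-2},\qquad\Big|\frac1{\hat H_0}-\frac1{H_0}\Big|\lesssim2^j\eta_j,\qquad\Big\|\frac{\hat H_1}{\hat H_0}-\frac{H_1}{H_0}\Big\|\lesssim\eta_j.\tag{11}$$

By (8), we also have $\hat F(I_j)\lesssim2^{-j}$ and $\hat F(I_\infty)\lesssim2^{-J}$.

**Step 2: the coefficient.** Since Ψ(β\*) = 0,

$$\hat\Psi(\beta^*)=(\mathbb P_n-P)\int_0^\tau\Big(Z-\frac{H_1}{H_0}\Big)dN-\int_0^\tau\Big(\frac{\hat H_1}{\hat H_0}-\frac{H_1}{H_0}\Big)d\hat F.$$

On $I_\infty$ the last integrand has norm at most M. By (6), (10), (11) and $u/n\le L^{-2}$,

$$\|\hat\Psi(\beta^*)\|\lesssim\sqrt{u/n}+\sum_{j\le J}2^{-j}\eta_j+Lu/n\lesssim\sqrt{u/n}.$$

Next, $-\nabla\hat\Psi(\beta)=\int_0^\tau\hat V(\beta,t)\,d\hat F(t)$, where $\hat V(\beta,t)$ is the covariance matrix of Z in the risk set at t, with weights proportional to $e^{\beta'Z}$. For a unit vector α and any μ in the convex hull of $\alpha'\mathcal Z$,

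$$PY(t_*)(\alpha'Z-\mu)^2\ge\gamma(K_1-qM^2)\ge\gamma K_1/2,\qquad F(t_*)\ge\gamma q.$$

By (10), for large L the empirical versions are at least $\gamma K_1/4$ and γq/2, uniformly in α and μ. If $\|\beta-\beta^*\|\le1$, then $e^{-M}\le e^{\beta'Z}\le\rho e^M$. Since $Y(t)\ge Y(t_*)$ for $t\le t_*$, we obtain

$$-\alpha'\nabla\hat\Psi(\beta)\alpha\ge\lambda:=\frac{\gamma^2qK_1}{8\rho e^{2M}}.$$

For large L we have $\|\hat\Psi(\beta^*)\|<\lambda$, so $(\beta-\beta^*)'\hat\Psi(\beta)<0$ when $\|\beta-\beta^*\|=1$. The concave log partial likelihood therefore has a unique maximizer. It lies inside this ball and satisfies

$$\|\hat\beta-\beta^*\|\le\|\hat\Psi(\beta^*)\|/\lambda\lesssim\sqrt{u/n}.\tag{12}$$

**Step 3: the curve on $I_j$.** Fix $z\in\mathcal Z$ and $t\in I_j$ with j ≤ J. Let $\tilde\Lambda(t)=\int_0^td\hat F/\hat H_0$, evaluated at β\*. Then

$$\tilde\Lambda(t)-\Lambda^*(t)=\int_0^t\frac{d(\hat F-F)}{H_0}+\int_0^t\Big(\frac1{\hat H_0}-\frac1{H_0}\Big)d\hat F.$$

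By (9) and (11), each $I_i$ contributes at most a constant times $\eta_i$. Thus $|\tilde\Lambda(t)-\Lambda^*(t)|\lesssim\eta_j$ by (7), and $\tilde\Lambda(t)\lesssim j+1$ by (5).

At a failure time s, the jump of $e^{\hat\beta'z}\hat\Lambda$ is

$$x_s=\Big(\sum_{i=1}^nY_i(s)e^{\hat\beta'(Z_i-z)}\Big)^{-1}.$$

It is within a factor $\exp(\pm M\|\hat\beta-\beta^*\|)$ of the jump of $e^{\beta^{*\prime}z}\tilde\Lambda$. By (12),

$$|e^{\hat\beta'z}\hat\Lambda(t)-e^{\beta^{*\prime}z}\Lambda^*(t)|\lesssim\eta_j+(j+1)\sqrt{u/n}\lesssim\eta_j.$$

In $I_i$ there are $\lesssim n2^{-i}$ jumps, each of size $\lesssim2^i/n\le\eta_i^2$. For large L they are all at most 1/2, and so

$$\sum_{s\le t}|\log(1-x_s)+x_s|\le\sum_{s\le t}x_s^2\lesssim\sum_{i\le j}\eta_i^2\lesssim\eta_j.$$

Consequently $|\log\hat G(t|z)-\log G_P(t|z)|\lesssim\eta_j$, and for large L this difference is at most 1. The hypothesis on $G_P$ gives

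$$|\hat G(t|z)-G_P(t|z)|\lesssim B2^{-j\theta}\eta_j,\qquad 0<\hat G(t|z)\le eB2^{-j\theta}.\tag{13}$$

**Step 4: the remaining times.** Suppose that $I_\infty$ is nonempty. Then so is $I_J$. Put $\bar\rho=\rho e^M$. A failure with m subjects at risk has $x_s\le\bar\rho/m$. Hence $|1-x_s|\le1$ if $m\ge\bar\rho$, and $|1-x_s|\le\bar\rho$ always. Distinct failures have distinct values of m, so any product of these factors has modulus at most $\bar\rho^{\bar\rho}$.

Starting from (13) at a point of $I_J$, we find that on $I_\infty$,

$$|\hat G|+G_P\lesssim B2^{-J\theta}\le\sqrt{2L}\,B2^{-J\theta}\eta_J,$$

where the last step uses (6). Altogether,

$$\|\hat G-G_P\|_\infty\lesssim\sqrt L\,B\max_{j\le J}2^{j(1/2-\theta)}\sqrt{v_j/n}.$$

Bound $v_j-u$ by $2\log(1+j)$ if θ > 1/2, by $2\log(1+J)$ if θ = 1/2, and by $2\log(1+J-j)$ if θ < 1/2. Since $2^J\le1/\kappa$, the maximum is $\lesssim r_\theta$ in each case. ∎

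### Proof of Theorem 3.2

By (5), $G_P(t|z)\le S(t)^{\gamma/\rho}$, so the first claim of (i) follows from Lemma 3.1. For (2), take $K_2=0$, $\zeta=\max(2,1/\theta)$ and $u=\min(c,D^{-\zeta})\,nx^\zeta$. The probability in (2) is then at most $\min(1,e^{3-u})\le2e^{-u/5}$. This proves (i), after decreasing c.

For (ii) and (iii), rescale time so that τ = 3. It suffices to treat d = 1. Further coordinates can be taken to be independent fair Bernoulli variables, whose limiting coefficients vanish and which leave $G_P(\cdot|0)$ unchanged.

Put k = 2κ, which is as small as we wish when c′ is small. Choose $b\in(1,\rho)$ so close to ρ that $k^{\gamma/b}\ge k^\theta/2$. Then

$$s^{\gamma/b}\ge s^\theta/2,\qquad k\le s\le1.\tag{14}$$

**Step 1: a two-arm experiment with fitted hazard ratio b.** Let $a\in(k,1/2]$, and let g be a density on (0, 1) with 1/2 ≤ g ≤ 3/2. Give a pair (X, V) the following cell probabilities.

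| | 0 < V < 1 | 1 < V < 2 | 2 < V < 3 | 3 < V < 4 |
|---|---|---|---|---|
| X = 0 | 0 | 1/2 − k | 0 | k |
| X = 1 | 1/2 − a | 0 | a − k | k |

Within each cell V is uniform, except that on (2, 3) the variable 3 − V has density g. A subject with 2 < V < 3 *withdraws*, independently, with probability 1 − γ. Let δ = 1 if V < 3 and the subject does not withdraw, and δ = 0 otherwise. Let $Q_g$ be the law of $(X,V\wedge3,\delta)$.

The definitions of Ψ and $G_P$ involve only the observed law, so they apply to $Q_g$. Conditional independence will be arranged in Step 3.

If the at-risk masses of the arms are $y_0$ and $y_1$, a failure in arm 1 contributes $y_0/(y_0+by_1)$ to Ψ(log b). A failure in arm 0 contributes $-by_1/(y_0+by_1)$. Integrating over the three periods gives

$$\Psi(\log b)=\int_a^{1/2}\frac{dy}{1+2by}-\int_k^{1/2}\frac{ba\,dy}{y+ba}+\gamma\int_k^a\frac{k\,dy}{k+by}.\tag{15}$$

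This expression does not involve g. It is continuous in a and strictly decreasing as a function of b > 0.

For a ≤ 1/4, it is at least

$$\frac1{4(1+\rho)}-\rho a\log\Big(1+\frac1{2\rho a}\Big).$$

It is therefore positive at some $a_0\in(0,1/4]$ depending only on ρ, and we require $k\le a_0/2$. At a = 1/2, it is at most $-(1/2-k)/2+k\log\{1/(2k)\}$, which is negative for small k. We can thus fix $a\in(a_0,1/2)$ at which (15) vanishes. Then β\* = log b under every $Q_g$.

**Step 2: perturbations.** On (0, 2) we have $H_0\ge a_0$, so $\Lambda^*(2)\le1/a_0$. The value $\Lambda^*(2)$ does not depend on g. On (2, 3) we have $d\Lambda^*=-\gamma\,dy_1/(k+by_1)$. Hence, for 0 < w < 1,

$$G_{Q_g}(3-w|0)=e^{-\Lambda^*(2)}\Big(\frac{x_g(w)}{k+ba}\Big)^{\gamma/b},\qquad x_g(w)=k+bk+b(a-k)\int_0^wg.\tag{16}$$

Write $g_0\equiv1$. For k ≤ s ≤ 1/2 and 0 < h ≤ 1/2, define

$$g_{s,h}=1+h\big(1_{(s/2,\,s]}-1_{(s,\,3s/2]}\big).$$

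The curves (16) for $g_{s,h}$ and $g_0$ agree when $w\notin(s/2,3s/2)$. At w = s, the two values of $x_g$ differ by at least $a_0hs/4$, and both are at most 3ρs. Moreover, $k+ba\le\rho$ and $\theta\le\gamma/b<1$. The mean value theorem and (14) give

$$G_{Q_{g_{s,h}}}(3-s|0)-G_{Q_{g_0}}(3-s|0)\ge c_1hs^\theta,\tag{17}$$

where $c_1>0$ depends only on ρ and γ. The χ² divergence of the law of (X, V) under $g_{s,h}$ from its law under $g_0$ equals $(a-k)h^2s\le h^2s/2$.

**Step 3: realization in the class.** If γ = 1, take Z = X, T = V and C = 3, and call this distribution $P_g$. Its observed law is $Q_g$, and it satisfies (A1)–(A5).

If γ < 1, we encode the approximate withdrawal time in a small perturbation of the covariate. For m ≥ 10, let $t_l=2+l/m$. Give each subject a label ℓ as follows.

* If $V\in(t_{l-1},t_l]$ with 1 ≤ l ≤ m, set ℓ = l.
* If X = 1 and V > 3, set ℓ = 0 with probability 1/2, and otherwise draw ℓ uniformly from {1, …, m}.
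* In all other cases, set ℓ = 0.

Put $Z=X-\ell/m^2$. Record a withdrawing subject as censored at $t_{\ell-1}$, and leave all other times and indicators unchanged.

This observed law arises from conditionally independent censoring. Given $Z=1-l/m^2$ with l ≥ 1, let $q_l\le1-\gamma$ be the probability of withdrawal. Let C equal $t_{l-1}$ with probability $q_l$, and 3 otherwise. Independently, give T the law of V conditional on this label and on no withdrawal. Since $T>t_{l-1}$, this reproduces the observed law. Given Z = 0 or Z = 1, take T = V and C = 3. Call the resulting distribution $P_g$. It satisfies (A4).

Half of the mass of Z is at 0 and the rest is in [0.9, 1], so Var(Z) ≥ 1/5. Also, T is continuous and $P(T\le3)\ge1/2-k\ge1/4$. Thus (A1) and (A3) hold. The probability $P(U\ge3|Z)$ is 2k at Z = 0 and at least k at Z = 1. Each label l ≥ 1 has total mass at most 1/m, of which k/(2m) has U = 3. Therefore $P(U\ge3|Z)\ge k/2\ge K_2$, which is (A5).

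Now let m → ∞ with everything else fixed. The failure indicators and observed failure times are those of $Q_g$, while Z and U move by at most 1/m. Since V has a bounded density, $H_0$ and $H_1$ converge to their values under $Q_g$, uniformly in $t\in[0,3]$ and in bounded β. Also $H_0\ge k$. Thus Ψ converges pointwise to its strictly decreasing counterpart under $Q_g$. It follows that β\* exists for large m and tends to log b, and that $G_{P_g}(\cdot|0)\to G_{Q_g}(\cdot|0)$ uniformly. Since 1 < b < ρ, (A2) holds for large m.

We use only finitely many densities g. Fix one m for which all the $P_g$ belong to the class and all the separations obtained from (17) are reduced by at most one half. The observation is generated from (X, V) by a randomization that does not depend on g. By data processing and KL ≤ χ², the observed laws satisfy

$$\mathrm{KL}(P_{g_{s,h}},P_{g_0})\le h^2s/2.\tag{18}$$

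**Step 4: testing.** An estimator defines a test by selecting the nearest candidate curve. The test is correct whenever the estimation error is less than half the smallest distance between candidates.

Take s = k if θ < 1/2, and s = 1/2 otherwise. Put $h=\frac12\sqrt{u/(ns)}$, which is at most 1/2 because s ≥ u/n. By (18), $n\,\mathrm{KL}\le u/8$. By (17), the two curves are at distance at least $(c_1/4)s^{\theta-1/2}\sqrt{u/n}$. The Bretagnolle–Huber bound gives an error probability of at least $e^{-u/8}/4\ge e^{-u}$. This proves (4) when θ ≠ 1/2. When θ = 1/2, it proves (4) with $\sqrt{u/n}$ in place of $r_\theta$.

For the remaining term at θ = 1/2, let $\nu=\lfloor\frac12\log_4(1/k)\rfloor$, which is at least 4 for small k. For 1 ≤ j ≤ ν, put

$$s_j=4^{-j},\qquad h_j=\tfrac12\sqrt{\frac{\log\nu}{ns_j}},\qquad g_j=g_{s_j,h_j}.$$

We have $s_j\ge\sqrt k$ and n ≥ 1/k, so $ns_j\ge k^{-1/2}\ge\log\nu$ and $h_j\le1/2$. The intervals $(s_j/2,3s_j/2)$ are disjoint. By (17), the curves of the $P_{g_j}$ are therefore pairwise at distance at least $(c_1/4)\sqrt{\log\nu/n}$.

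By (18), $n\,\mathrm{KL}(P_{g_j},P_{g_0})\le(\log\nu)/8$. Fano's inequality gives an error probability of at least $3/8>e^{-u}$. Finally, log ν is at least a positive absolute constant times $\log\log(e/\kappa)$. Taking the larger of the two lower bounds completes the proof of (ii).

**Step 5: a single distribution.** Let γ = 1. Each $P_g$ is the image of $P_{g_0}$ under an increasing homeomorphism of the time axis that fixes 0 and 3. Such a map leaves $\hat\beta$ and β\* unchanged, and it changes the time argument of $\hat G$ and of $G_P$ in the same way. Thus $\sup_t|\hat G(t|0)-G_P(t|0)|$ has the same distribution under every $P_g$. For $\hat G$, (4) therefore holds at $P_{g_0}$, which depends only on ρ and κ. This proves (iii). ∎

### Proof of Corollary 3.3

Put $\sigma=K_2^{\min(0,\,1/\rho-1/2)}$. For fixed u and large n, we have $\kappa=K_2$.

If ρ ≠ 2, Theorem 3.2(i) bounds the probability in (1), for large n, by

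$$\min\big(1,e^{3-\varepsilon^2/(D\sigma)^2}\big)\le2\exp\{-\varepsilon^2/(5D^2\sigma^2)\}.$$

For ρ < 2 this does not involve $K_2$. If ρ = 2, put $A=\{3+\log\log(e/K_2)\}^{1/2}$. The bound is then

$$\min\big(1,e^{A^2-\varepsilon^2/D^2}\big)\le\exp\{-\varepsilon^2/D^2+A\varepsilon/D\}.$$

In every case, some valid pair has $D_1\ge1/(5D^2\sigma^2)$.

Conversely, let $(D_1,D_2)$ be valid. Theorem 3.2(iii) supplies one distribution at which (4) holds for all u ≥ 3 and all $n\ge u/K_2$. Hence

$$e^{-u}\le2\exp\{-D_1c'^2\sigma^2u+D_2c'\sigma\sqrt u\},\qquad u\ge3.$$

Letting u → ∞ gives $D_1\le(c'\sigma)^{-2}$. For ρ > 2, this tends to zero with $K_2$. For ρ = 2, taking u = 3 in (4) gives $e^{-3}\le2\exp\{-D_1c'^2A^2+D_2c'A\}$. No fixed pair satisfies this as $K_2\to0$, because A → ∞. ∎

### Proof of Corollary 3.4

In (a), $dF(t)=-P(C\ge t)\,dS(t)$ and $H_0(t)\le\rho P(C\ge t)S(t)$. Thus $\Lambda^*\ge\rho^{-1}\log(1/S)$, and $G_P\le S^{1/\rho}$.

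In (b), $G_P$ is the true conditional survival function. Therefore

$$S(t)=P\exp\{-e^{\beta^{*\prime}Z}\Lambda^*(t)\}\ge\pi\,G_P(t|0)^{3/2}\ge\pi\,G_P(t|z)^{3/2}.\qquad∎$$

### Proof of Proposition 3.5

Let $w(t)=E(e^{\beta^{*\prime}Z}|T\ge t)\in[1,\rho]$. Then $d\Lambda^*=-dS/(wS)$, so

$$G_P(t|0)=S(t)^{1/\rho_\infty+o(1)}\qquad\text{as }S(t)\downarrow0.\tag{19}$$

For each $\theta<1/\rho_\infty$, the hypothesis of Lemma 3.1 thus holds with some B. The lemma, with $K_2=0$, gives both upper bounds.

For the lower bound, let $T_{(n-1)}<T_{(n)}$ be the two largest observations. The variable $\xi=\log\{S(T_{(n-1)})/S(T_{(n)})\}$ is standard exponential, and $\Lambda^*$ increases by at least ξ/ρ between these times. Since $\hat G(\cdot|0)$ is constant on $[T_{(n-1)},T_{(n)})$ and $G_P(\cdot|0)$ is continuous,

$$\sup_{t\le T_{(n)}}|\hat G(t|0)-G_P(t|0)|\ge\tfrac12\,G_P(T_{(n-1)}|0)\,(1-e^{-\xi/\rho}).$$

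The variable $nS(T_{(n-1)})$ converges in law to a Gamma(2, 1) variable. By (19), the right-hand side is $n^{-1/\rho_\infty+o_P(1)}$. ∎

### Proof of Example 3.6

Let $S_z$ and $f_z$ be the survival function and the density in arm z. Then

$$\frac{\Psi(\beta)}{\pi(1-\pi)}=\int_0^\infty\frac{S_0f_1-e^\beta S_1f_0}{(1-\pi)S_0+\pi e^\beta S_1}\,dt.$$

Since $1\le S_0/S_1\le\omega$, dominated convergence shows that as π → 1 this tends to

$$e^{-\beta}\int_0^\infty\frac{\omega\,dt}{(1+t)(1+\omega t)}-1=e^{-\beta}\,\frac{\omega\log\omega}{\omega-1}-1.$$

The limit is strictly decreasing in β. Hence β\* exists for π near 1, and $e^{\beta^*}\to\omega\log\omega/(\omega-1)>1$. As t → ∞, $P(Z=1|T\ge t)\to\pi/\{\pi+\omega(1-\pi)\}$. Therefore

$$\rho_\infty=1+(e^{\beta^*}-1)\frac{\pi}{\pi+\omega(1-\pi)},$$

which has the stated limit. ∎
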